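# A short convergence proof for the Halpern subgradient extragradient algorithm for quasimonotone variational inequalities under a Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yotkaew, Rehman, Panyanak and Pakkaranang stated that two self-adaptive Halpern subgradient extragradient algorithms converge strongly for quasimonotone, Lipschitz, sequentially weakly continuous operators. That statement is false as printed. Its proof uses two further properties: the Lipschitz bound holds outside the feasible set, and a solution nearest to the starting point solves the dual (Minty) problem. With these made explicit, we give a short, self-contained proof for both algorithms and all admissible parameters. It needs no boundedness step, no two-case analysis and no auxiliary lemma on real sequences. Counterexamples show that neither property can be dropped.

*Key words and phrases.* Variational inequality, quasimonotone operator, Minty solution, Halpern iteration, strong convergence.

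## 1. Introduction

Throughout, $\mathcal K$ is a nonempty closed convex set in a real Hilbert space $\mathcal E$, and $\mathcal L:\mathcal E\to\mathcal E$ is an operator. We consider the variational inequality problem

$$\text{find } x^*\in\mathcal K \text{ with } \langle \mathcal Lx^*,y-x^*\rangle\ge0\quad\forall y\in\mathcal K.\tag{VIP}$$

Write $S$ for its solution set, and let

$$S_D=\{p\in\mathcal K:\ \langle\mathcal Ly,y-p\rangle\ge0\ \ \forall y\in\mathcal K\}$$

be the set of dual, or Minty, solutions. The following conditions will be used, where $x_1\in\mathcal K$ is the starting point of the iteration.

- **(L1)** $S\neq\emptyset$.
- **(L2)** $\mathcal L$ is quasimonotone on $\mathcal K$: for $u,v\in\mathcal K$, $\langle\mathcal Lu,v-u\rangle>0$ implies $\langle\mathcal Lv,u-v\rangle\le0$.
- **(L3)** $\mathcal L$ is Lipschitz on $\mathcal E$, with some constant $L>0$.
- **(L4)** $u_n\rightharpoonup u$ implies $\mathcal Lu_n\rightharpoonup\mathcal Lu$.
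- **(L5)** Some $x^*\in S_D$ satisfies $\|x_1-x^*\|=\operatorname{dist}(x_1,S)$.

Yotkaew, Rehman, Panyanak and Pakkaranang [18, Theorems 3.1 and 3.2] assert strong convergence to a solution under (L1)–(L4). **That assertion is false**, already for $\mathcal Lx=|x|$ on the real line (Example 4.1). Our hypotheses differ from their printed ones in two places, and their proof uses both.

First, they take $x^*=P_S(x_1)$ and pass from $x^*\in S$ to $x^*\in S_D$ between their (3.6) and (3.7). This is (L5). It is automatic for pseudomonotone operators, but not for quasimonotone ones. It cannot be weakened to $S_D\ne\emptyset$, even for compact $\mathcal K$ (Example 4.2).

Second, they display the Lipschitz inequality only for points of $\mathcal K$. However, they apply it at iterates that may leave $\mathcal K$, and invoke it on $\mathcal E$ before their (3.16). The inequality on $\mathcal K$ alone does not suffice (Example 4.3).

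The algorithms descend from the extragradient method [7] and its subgradient version [4]. Kraikaew and Saejung [8] added Halpern's anchor [5] and obtained strong convergence for monotone operators. For the adaptive step sizes, see [15, 9]. Dual solutions are a standard tool in the quasimonotone setting [17, 9, 1].

The proofs we know have two laborious parts. One shows that weak limits are solutions, by perturbing a test point along vectors $\mathcal Lu_n/\|\mathcal Lu_n\|^2$ and treating zeros of $\mathcal L$ separately [13, 9, 18, 11]. The other handles the anchor, by the lemmas of Xu [14] and Maingé [10] in two cases, or by the lemma of Saejung and Yotkaew [12] that packages those cases. The shortest version of this second part known to us, and the closest to ours, is that of Khatibzadeh and Mohebbi [6, Theorem 2.3]. It first proves boundedness and then relies on [12].

Our aim is to replace both parts. The first becomes one application of (L2) at a fixed point of a segment (Lemma 3.3). The second becomes a lower bound for a single penalized distance (Theorem 3.1).

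Section 2 recalls basic facts. Section 3 states the algorithms and proves convergence. Section 4 contains the counterexamples, which the proof does not use.

## 2. Preliminaries

We use only the following textbook facts [3]. For $a,b\in\mathcal E$ and $\gamma\in\mathbb R$,

$$\|\gamma a+(1-\gamma)b\|^2=\gamma\|a\|^2+(1-\gamma)\|b\|^2-\gamma(1-\gamma)\|a-b\|^2.\tag{2.1}$$

The metric projection onto a nonempty closed convex set $C$ satisfies

$$\langle a-P_Ca,\,b-P_Ca\rangle\le0\qquad(a\in\mathcal E,\ b\in C).\tag{2.2}$$

Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded. Closed convex sets are weakly closed, and the norm is weakly lower semicontinuous.

**Lemma 2.1** (Minty). *If $\mathcal L$ is continuous, then $S_D$ is a closed convex subset of $S$.*

*Proof.* The set $S_D$ is cut out of $\mathcal K$ by closed affine inequalities. For $p\in S_D$, $y\in\mathcal K$ and $0<t<1$, testing at $p+t(y-p)$ gives $\langle\mathcal L(p+t(y-p)),y-p\rangle\ge0$. Let $t\to0$. ∎

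## 3. Main results

We begin with the first method of [18].

> **Algorithm 1** (monotone step sizes).
>
> **Step 0.** Choose $x_1\in\mathcal K$, $\rho_1>0$, $\mu\in(0,1)$, and $\gamma_n\in(0,1)$ with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. For $n=1,2,\dots$ perform Steps 1–4.
>
> **Step 1.** $y_n=P_{\mathcal K}(x_n-\rho_n\mathcal Lx_n)$.
>
> **Step 2.** $z_n=P_{\mathcal E_n}(x_n-\rho_n\mathcal Ly_n)$, where $\mathcal E_n=\{z:\langle x_n-\rho_n\mathcal Lx_n-y_n,z-y_n\rangle\le0\}$.
>
> **Step 3.** $x_{n+1}=\gamma_nx_1+(1-\gamma_n)z_n$.
>
> **Step 4.** With $r_n=\|x_n-y_n\|^2+\|z_n-y_n\|^2$ and $\delta_n=\langle\mathcal Lx_n-\mathcal Ly_n,z_n-y_n\rangle$, put
> $$\rho_{n+1}=\begin{cases}\min\{\rho_n,\ \mu r_n/(2\delta_n)\}&\text{if }\delta_n>0,\\ \rho_n&\text{otherwise.}\end{cases}$$

In [18] the iteration stops if $x_n=y_n$, in which case $x_n\in S$ by (2.2). We omit this test, so the sequences are always infinite.

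The first two lemmas are standard (compare [4, 15, 18]). We prove them for completeness.

**Lemma 3.1.** *Under (L3), $\{\rho_n\}$ has a positive limit, and $2\rho_{n+1}\delta_n\le\mu r_n$ for all $n$.*

*Proof.* The inequality is immediate from Step 4. Since $2\delta_n\le2L\|x_n-y_n\|\|z_n-y_n\|\le Lr_n$, we have $\rho_{n+1}\ge\min\{\rho_n,\mu/L\}$. So the nonincreasing sequence $\{\rho_n\}$ is bounded below by $\min\{\rho_1,\mu/L\}$. ∎

**Lemma 3.2.** *Assume (L3), let $p\in S_D$, and put $c=(1-\mu)/2$. For all large $n$,*

$$\|z_n-p\|^2\le\|x_n-p\|^2-c\,r_n.$$

*Proof.* By (2.2), $p\in\mathcal K\subset\mathcal E_n$. Using in turn (2.2), $z_n\in\mathcal E_n$ and $p\in S_D$, we have

$$\begin{aligned}
\langle x_n-\rho_n\mathcal Ly_n-z_n,\,p-z_n\rangle&\le0,\\
\langle x_n-\rho_n\mathcal Lx_n-y_n,\,z_n-y_n\rangle&\le0,\\
\rho_n\langle\mathcal Ly_n,\,p-y_n\rangle&\le0.
\end{aligned}$$

Their sum is $\langle x_n-z_n,p-z_n\rangle+\langle x_n-y_n,z_n-y_n\rangle\le\rho_n\delta_n$. Double this and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. With Lemma 3.1, we obtain

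$$\|z_n-p\|^2-\|x_n-p\|^2+r_n\le2\rho_n\delta_n\le\frac{\mu\rho_n}{\rho_{n+1}}\,r_n .$$

Finally, $\mu\rho_n/\rho_{n+1}\to\mu<1-c$. ∎

**Lemma 3.3.** *Assume (L2)–(L4). If $y_n\rightharpoonup w$ and $x_n-y_n\to0$ along a subsequence, then $w\in S$.*

*Proof.* All limits are taken along the subsequence. We have $w\in\mathcal K$. Fix $y\in\mathcal K$. By (2.2), (L3) and Lemma 3.1,

$$\langle\mathcal Ly_n,y-y_n\rangle\ge-(\rho_n^{-1}+L)\|x_n-y_n\|\,\|y-y_n\|\longrightarrow0.\tag{3.1}$$

Suppose that $\langle\mathcal Lw,y-w\rangle<0$. By continuity, some $v=w+t(y-w)$ with $0<t<1$ satisfies $\langle\mathcal Lv,y-w\rangle<0$, that is, $\langle\mathcal Lv,w-v\rangle>0$. For large $n$ we then have $\langle\mathcal Lv,y_n-v\rangle>0$, so $\langle\mathcal Ly_n,v-y_n\rangle\le0$ by (L2). Hence, by (L4),

$$\langle\mathcal Ly_n,y-y_n\rangle\le\langle\mathcal Ly_n,y-v\rangle\longrightarrow(1-t)\langle\mathcal Lw,y-w\rangle<0.$$

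This contradicts (3.1). ∎

**Theorem 3.1.** *Assume (L1)–(L4), and let $\{x_n\}$ be generated by Algorithm 1. Then every $p\in S_D$ satisfies*

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|x_1-p\|^2-\operatorname{dist}(x_1,S)^2.\tag{3.2}$$

*In particular, if (L5) also holds, then $\{x_n\}$ converges strongly to the solution $x^*$ of (VIP).*

*Proof.* Put $d=\operatorname{dist}(x_1,S)$ and

$$a_n=\|x_n-p\|^2,\qquad b_n=(1-\gamma_n)\Big(\|z_n-x_1\|^2+\frac{c\,r_n}{\gamma_n}\Big).$$

By (2.1) and Lemma 3.2, for all large $n$,

$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n(a_1-b_n).\tag{3.3}$$

We claim that $\liminf b_n\ge d^2$. Suppose $b_n\to b<\infty$ along a subsequence. Since $\gamma_n\to0$, along that subsequence $z_n$ is bounded and $r_n\to0$. Pass to a further subsequence with $z_n\rightharpoonup w$. Then $y_n\rightharpoonup w$ and $x_n-y_n\to0$, so $w\in S$ by Lemma 3.3. Weak lower semicontinuity gives $d^2\le\|w-x_1\|^2\le b$, which proves the claim.

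Now let $M>a_1-d^2$. By the claim and (3.3), there is $N$ such that $a_{n+1}-M\le(1-\gamma_n)(a_n-M)$ for all $n\ge N$. Since $\sum\gamma_k=\infty$,

$$a_{n+1}-M\le(a_N-M)\prod_{k=N}^n(1-\gamma_k)\longrightarrow0.$$

Thus $\limsup a_n\le M$, and (3.2) follows. Under (L5), the right side of (3.2) vanishes for $p=x^*$, and $x^*\in S$ by Lemma 2.1. ∎

The second method of [18] allows the step size to grow.

> **Algorithm 2** (non-monotone step sizes). Choose in addition $\varphi_n\ge0$ with $\sum\varphi_n<\infty$. Run Algorithm 1 with the update
> $$\rho_{n+1}=\begin{cases}\min\{\rho_n+\varphi_n,\ \mu r_n/(2\delta_n)\}&\text{if }\delta_n>0,\\ \rho_n+\varphi_n&\text{otherwise.}\end{cases}$$

**Theorem 3.2.** *Theorem 3.1 holds for Algorithm 2, with the same hypotheses and conclusions.*

*Proof.* The step rule entered only through Lemma 3.1. The bounds $2\rho_{n+1}\delta_n\le\mu r_n$ and $\rho_n\ge\min\{\rho_1,\mu/L\}$ hold as before. The positive sequence $\rho_n+\sum_{k\ge n}\varphi_k$ is nonincreasing, so $\{\rho_n\}$ converges. ∎

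**Corollary 3.1.** *Assume (L1)–(L4) and $S\subset S_D$. Then both algorithms converge strongly to $P_S(x_1)$, for every $x_1\in\mathcal K$. The inclusion $S\subset S_D$ holds in each of the following cases:*

1. *$\mathcal L$ is pseudomonotone on $\mathcal K$, that is, (L2) holds with "$\ge0$" in place of "$>0$";*
2. *$\mathcal L$ is quasimonotone on all of $\mathcal E$ and has no zero in $\mathcal K$.*

*Proof.* By Lemma 2.1, $S=S_D$ is closed and convex, so (L5) holds with $x^*=P_S(x_1)$. Case 1 is immediate from the definitions. In case 2, let $w\in S$, $y\in\mathcal K$ and $v=y+\varepsilon\mathcal Lw$ with $\varepsilon>0$. Then $\langle\mathcal Lw,v-w\rangle>0$, so $\langle\mathcal Lv,v-w\rangle\ge0$. Let $\varepsilon\to0$. ∎

**Remark 3.1.** Several ingredients have precedents. Keeping the last term of (2.1) and comparing distances to the anchor is the approach of [6]. Dividing a residual by $\gamma_n$ is a device we recall from work on split problems, for example [16]. Applying quasimonotonicity to a strict inequality that persists at nearby points is in the spirit of [2].

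The saving comes from putting the distance and the residual into the single quantity $b_n$. A bound on $b_n$ gives boundedness and a vanishing residual at once, on the only subsequences that matter.

## 4. Illustrations

The examples are finite-dimensional, so (L4) is ordinary continuity. In each of them $x_n\ne y_n$ for all $n$, so the stopping test of [18] is never met. They also apply to Algorithm 2, which is Algorithm 1 when $\varphi_n\equiv0$.

**Example 4.1** (conditions (L1)–(L4) do not suffice). Let $\mathcal E=\mathcal K=\mathbb R$ and $\mathcal Lx=|x|$. Then $S=\{0\}$ and $\mathcal L$ is Lipschitz. It is quasimonotone, because $|u|(v-u)>0$ forces $v>u$.

Take $x_1=-1$ and any admissible parameters. If $x_n\le-1$, then

$$y_n=(1+\rho_n)x_n,\qquad \mathcal E_n=\mathbb R,\qquad z_n=(1+\rho_n+\rho_n^2)x_n,$$

and so $x_{n+1}\le-1$. The iterates therefore stay away from the only solution.

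**Example 4.2** (condition (L5) cannot be replaced by $S_D\neq\emptyset$). Let $\mathcal E=\mathbb R^2$, $\mathcal K=[0,5]^2$ and

$$\mathcal L(s,t)=-\big(t,\ \max\{1-s,0\}\big).$$

This operator is $1$-Lipschitz. For $u=(s,t)$ and $v=(s',t')$ in $\mathcal K$ with $s\le s'$,

$$\langle\mathcal Lu,v-u\rangle=\begin{cases}t(1-s')-t'(1-s)&\text{if }s\le1,\\ -t(s'-s)&\text{if }s\ge1.\end{cases}$$

If $s'\ge1$, this is nonpositive. If $s'\le1$, it equals $-\langle\mathcal Lv,u-v\rangle$. So $\langle\mathcal Lu,v-u\rangle$ and $\langle\mathcal Lv,u-v\rangle$ are never both positive, which is (L2). Taking $v=(5,0)$ shows that $(5,0)\in S_D$.

Put

$$t_n=\frac{2+\sin\ln n}{n},\qquad\gamma_n=1-\frac{t_{n+1}}{t_n}.$$

The function $(2+\sin\ln\tau)/\tau$ has negative derivative, so $\gamma_n\in(0,1)$. Also $\gamma_n\to0$, and $\sum\gamma_n=\infty$ because $\prod_{k<n}(1-\gamma_k)=t_n/2\to0$.

Run Algorithm 1 with $x_1=(0,0)$, $\rho_1=2$ and $\mu=4/5$. Then $y_1=(0,2)$, $z_1=(4,2)$, $r_1=20$ and $\delta_1=8$. Hence $\rho_2=1$ and $x_2=t_2\,(2,1)$.

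Suppose that $n\ge2$, $\rho_n=1$ and $x_n=t_n\,(n,1)$. Since $1\le nt_n\le3$, we have $\mathcal Lx_n=(-t_n,0)$ and $x_n-\mathcal Lx_n=t_n\,(n+1,1)\in\mathcal K$. Thus $\mathcal Ly_n=\mathcal Lx_n$ and $z_n=y_n=t_n\,(n+1,1)$. It follows that $\rho_{n+1}=1$ and $x_{n+1}=t_{n+1}\,(n+1,1)$. By induction,

$$x_n=(2+\sin\ln n)\,(1,\,1/n)\qquad(n\ge2).$$

Every point of $[1,3]\times\{0\}$ is a cluster point, so $\{x_n\}$ does not converge.

**Example 4.3** (a Lipschitz bound on $\mathcal K$ alone does not suffice). Let $\mathcal E=\mathbb R^2$, $\mathcal K=\mathbb R\times\{0\}$, $\varepsilon=16^{-4}$ and

$$\mathcal L(s,t)=(s,\ \varepsilon\min\{s,0\})+H(t).$$

Here $H:\mathbb R\to\mathbb R^2$ is a continuous function with $H(0)=0$, which we construct along with the iterates. On $\mathcal K$ the operator is Lipschitz and strongly monotone, and $S=S_D=\{0\}$.

Take $x_1=(1,0)$, $\rho_1=2$, $\mu=1/16$ and $\gamma_1=1/2$. At every step we shall have $x_n-\rho_n\mathcal Lx_n\in\mathcal K$ and $z_n\ne y_n$. Then $\mathcal E_n=\mathbb R^2$ and $\delta_n=\|z_n-y_n\|^2/\rho_n$, so

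$$\rho_{n+1}=\rho_n\min\Big\{1,\frac{1+q_n}{32}\Big\},\qquad q_n=\frac{\|x_n-y_n\|^2}{\|z_n-y_n\|^2}.$$

The first step gives $y_1=(-1,0)$, $z_1=(3,2\varepsilon)$, $x_2=(2,\varepsilon)$ and $1/16\le\rho_2\le1/8$. For $n\ge2$ write $x_n=(s_n,t_n)$, and abbreviate $s_n,t_n,\rho_n$ to $s,t,\rho$. We maintain

$$s\ge\rho^2,\qquad0<t\le\rho^4,\tag{4.1}$$

using two kinds of step.

- **Type A.** Set $H(t)=(0,t/\rho)$. Then $y_n=((1-\rho)s,0)$ and $z_n=((1-\rho+\rho^2)s,t)$. By (4.1), $q_n\ge1/(2\rho^2)\ge32$, so $\rho_{n+1}=\rho$.
- **Type B.** Set $H(t)=(-s,t/\rho)$. Then $y_n=(s,0)$ and $z_n=((1-\rho)s,t)$. Here $q_n\le1$, so $\rho/32\le\rho_{n+1}\le\rho/16$.

In both, $t_{n+1}=(1-\gamma_n)t_n$ and $s_{n+1}\ge\gamma_n$. Under repeated steps of type A with a fixed $\gamma_n=\gamma$,

$$t_n\to0,\qquad s_n\to\frac{\gamma}{\gamma+(1-\gamma)\rho(1-\rho)}.$$

This limit exceeds $1/2$ for $\gamma=\rho$, and is below $2\rho$ for $\gamma=\rho^2$. We may therefore repeat the following finite cycle forever, and it preserves (4.1).

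1. Take steps of type A with $\gamma_n=\rho$ until $s>1/2$.
2. Take steps of type A with $\gamma_n=\rho^2$ until $s<2\rho$ and $t\le(\rho/32)^4$.
3. Take one step of type B with $\gamma_n=\rho$.

Then $\rho_n\to0$ and $\gamma_n\to0$. Moreover $t_n$ decreases strictly to $0$, so $\sum\gamma_n=\infty$. Since $\|H(t_n)\|\le2\rho_n+\rho_n^3\to0$, linear interpolation, extended by constants outside $[0,t_2]$, gives a continuous $H$ with $H(0)=0$. Finally, $\liminf s_n=0$ and $\limsup s_n\ge1/2$, so $\{x_n\}$ does not converge.

## Conclusion

The convergence theorems of [18] fail under their printed hypotheses. They hold, for the same algorithms and parameters, under the Lipschitz condition on $\mathcal E$ and the Minty condition (L5) that the original argument uses. Neither condition can be omitted. Beyond the standard step-size and extragradient estimates, the proof consists of one application of quasimonotonicity and one subsequence argument.
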